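# Conditions for Separating Active and Reactive Voltage Sensitivities with One Voltmeter at Fixed Power Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loads with fixed power factors vary their active and reactive power together. A linearized measurement model then reveals only one combination of the two voltage magnitude sensitivity matrices, and only at metered buses. This paper asks what the same data determine under exact AC power flow. Under explicit assumptions, the voltage magnitude at a single bus, as a function of the active injections, determines the whole impedance matrix whenever two power factors differ. It therefore determines both sensitivity matrices at every bus and operating point. If all power factors agree, there is exactly one other solution, a mirror network. The topology may be meshed and unknown. On a radial feeder with lagging loads, the assumptions exclude at most one value of the metered bus's power factor. Under one further condition, the power factors need not be known. With $n$ load buses, $2n+1$ noise-free voltage readings suffice among radial networks and $n^2+n+1$ suffice among all networks. Both counts are optimal to within one. Generically, the weakest signal is cubic in the loading with one voltmeter and quadratic with a voltmeter at every bus.

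**Index Terms.** Voltage sensitivity matrix, power factor, collinearity, identifiability, inverse problems.

## I. Introduction

Voltage control in distribution networks relies on the matrix $\tilde{\mathbf S}=[\mathbf S^v_p\ \ \mathbf S^v_q]$ of sensitivities of voltage magnitudes to active and reactive injections. When the network model is unreliable, this matrix must be learned from meters that do not report phase angles.

Talkington, Turizo, Grijalva, Fernandez and Molzahn [1] study $\tilde{\mathbf S}$ in two ways. First, they fix the power factors, so that $\boldsymbol q=\mathbf K\boldsymbol p$ with $\mathbf K$ diagonal, and give conditions for inverting

$$\mathbf S_\dagger=\mathbf S^v_p+\mathbf S^v_q\mathbf K. \tag{1}$$

Second, they estimate $\tilde{\mathbf S}$ by regression, and fill in unobserved entries from seed values and an approximate low-rank assumption.

The hypothesis of the first part obstructs the second. At fixed power factors the regressors are perfectly collinear, so regression returns only the rows of $\mathbf S_\dagger$ at buses with voltmeters. This suggests a question: *how much of $\tilde{\mathbf S}$ is determined by $\mathbf S_\dagger$, and how many rows are needed?* We show that one row, followed as the loading changes, determines all of $\tilde{\mathbf S}$ up to one explicit ambiguity.

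The closest guarantees use linearized models of radial networks; see [2] for a survey. Park, Deka and Chertkov [3] recover topology and impedances from voltages and injections at every leaf, and their Assumption 3 excludes fixed power factors. Cavraro and Kekatos [4] probe and meter every leaf, and obtain reactances by separate reactive probing. For exact AC models, the results of [5], [6] require phasors, while the phaseless methods of [7], [8] use magnitudes and both injections at every bus. Second-order voltage interactions are used for radial topology learning in [9]. To our knowledge, no earlier result identifies an AC network from one voltage magnitude, or classifies the ambiguity caused by fixed power factors.

Several ingredients come from elsewhere. Nonlinearity is known to reduce the number of sensors needed to identify directed acyclic networks [10]. Expansion about zero load underlies holomorphic embedding [11], and the quadratic term of our expansion is related to the classical loss formula [12]. The conjugation ambiguities are those familiar from phase retrieval [13]. Our count of readings adapts the dimension argument of Sontag [14].

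The paper makes four contributions:

1. A classification of all networks that give the same voltage at one bus under known fixed power factors (Theorem 1).
2. A condition under which the same data also determine the power factors (Theorem 2), with an example showing that it cannot be omitted.
3. The number of readings required, to within one (Theorem 3).
4. The exact order at which the problem loses conditioning under light load (Theorem 4).

The results concern reciprocal networks of any topology. Remark 1 covers shunts and unbalanced multiphase feeders.

## II. Preliminaries

### A. Network Model and Data

The network has a slack bus at voltage $1$ and PQ buses $1,\dots,n$, with $n\ge2$. Its impedance matrix $\mathbf Z=\mathbf R+j\mathbf X$ is complex symmetric. Let $(\cdot)^*$ denote entrywise conjugation. The voltage phasors $u_i$, with magnitudes $v_i=|u_i|$, satisfy

$$u_i=1+\sum_{l}Z_{il}\,\frac{p_l-jq_l}{u_l^*}. \tag{2}$$

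Thus $\mathbf Z$ determines $\tilde{\mathbf S}$ at every operating point. Buses that never inject power may be omitted from (2).

Fixed power factors mean $q_l=k_lp_l$. Put $\mathbf K=\operatorname{diag}(k_l)$, $c_l=1-jk_l$ and $M_{il}=Z_{il}c_l$. Then (2) becomes

$$u_i=1+\sum_l M_{il}\,\frac{p_l}{u_l^*}. \tag{3}$$

A *model* is any pair $(\mathbf Z,\mathbf K)$ with $\mathbf Z$ complex symmetric and $\mathbf K$ real diagonal.

Call $\boldsymbol p$ *admissible* if the no-load solution $\boldsymbol u=\boldsymbol 1$ continues along the segment from $\boldsymbol 0$ to $\boldsymbol p$ with nonzero voltages and nonsingular Jacobian. We always use this solution. By the implicit function theorem, admissibility is an open condition on $(\mathbf M,\boldsymbol p)$, and $\boldsymbol u$ is real analytic in $(\mathbf M,\boldsymbol p)$. The set $\mathcal P$ of admissible injections is star-shaped about $\boldsymbol 0$.

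The data are the active injections and the magnitude at one bus, which we label $1$:

$$F(\boldsymbol p)\triangleq v_1 .$$

The gradient of $F$ is the first row of $\mathbf S_\dagger$.

Primes denote quantities of a second model. Two models are *indistinguishable* if $F=F'$ on a nonempty open subset of $\mathcal P\cap\mathcal P'$. This intersection is connected, so by analyticity an equivalent condition is that $F=F'$ near $\boldsymbol 0$. In particular, the data need not be collected at light load.

### B. Two Ambiguities

At zero load, $\tilde{\mathbf S}=[\mathbf R\ \ \mathbf X]$ and $\mathbf S_\dagger=\operatorname{Re}\mathbf M$. The latter is unchanged by

$$\mathbf Z\mapsto \mathbf Z+jt\,c_i^*\,\boldsymbol e_i\boldsymbol e_i^T,\qquad t\in\mathbb R. \tag{4}$$

So the linearized model cannot separate $\mathbf S^v_p$ from $\mathbf S^v_q$, even with a voltmeter at every bus.

The second ambiguity is exact. Conjugating (3) shows that $\mathbf M$ and $\mathbf M^*$ give the same magnitudes. If all $k_i$ are equal, then $\mathbf M^*$ arises from the same $\mathbf K$ and the *mirror network*

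$$\mathbf Z^\circ\triangleq(c_1^*/c_1)\,\mathbf Z^*. \tag{5}$$

With $k_1=\tan\phi$, the mirror replaces each line's impedance angle $\psi$ by $2\phi-\psi$.

### C. Assumptions

These assumptions apply to the true model only. Competing models are unrestricted.

**Assumption 1.** $Z_{1i}\ne0$ for all $i$.

**Assumption 2.** $\operatorname{Re}\{c_ic_l^*\}=1+k_ik_l\neq0$ for all $i,l$.

**Assumption 3.** $M_{11}$ is not real, that is, $X_{11}\ne k_1R_{11}$.

A voltmeter cannot see past the slack bus, so consider a *feeder*: a network whose PQ buses stay connected when the slack bus is removed. On a radial feeder with resistive-inductive lines, $Z_{1i}$ is the impedance of a nonempty shared path, and Assumption 1 always holds. On a meshed feeder whose lines share an angle $\psi$, the matrix $e^{-j\psi}\mathbf Z$ is entrywise positive. Since $\mathbf Z$ is rational in the line impedances, Assumption 1 holds for almost all impedances on every feeder topology.

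Assumption 2 holds whenever the loads are lagging, meaning $k_i\ge0$. Assumption 3 excludes at most one value of $k_1$.

## III. Analysis of the Metered Voltage

### A. Normalizing by the Metered Bus

Both of the following quantities can be computed from the data:

$$\boldsymbol\tau\triangleq\boldsymbol p/v_1^2,\qquad G(\boldsymbol\tau)\triangleq1/v_1^2. \tag{6}$$

We treat $x\triangleq\tau_1$ exactly and expand in the other coordinates. Physically, the load at the metered bus acts as a known variable shunt, through which the other loads are viewed.

For $i,l\ge2$, define the constants

$$a=M_{11},\quad b_i=M_{i1},\quad \nu_i=a-b_i,\quad \kappa_i=c_i/c_1,\quad \omega_i=|b_i|^2\kappa_i^*,\quad A_{il}=Z_{1i}c_ic_l^*.$$

Symmetry of $\mathbf Z$ gives $M_{1i}=\kappa_ib_i$. Also define the rational functions

$$D=1-ax,\qquad N_i=1-\nu_ix,\qquad \gamma_{il}=\frac{A_{il}D^*}{(N_i^*)^2N_l},\qquad \Gamma_{il}=\gamma_{il}+\gamma_{li}. \tag{7}$$

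On a rational function of $x$, the star conjugates the coefficients.

**Lemma 1.** *For any model, $F$ and $G$ determine each other near $\boldsymbol 0$. The Taylor coefficients of either, up to any order, are polynomials in those of the other up to the same order. At $\boldsymbol\tau=(x,0,\dots,0)$ with $x$ small, and for $i,l\ge2$,*

$$G=1-2\operatorname{Re}\{a\}\,x+|a|^2x^2, \tag{8}$$

$$-\frac12\frac{\partial G}{\partial\tau_i}=\operatorname{Re}\{\kappa_ib_i\}-\sum_{r\ge0}\operatorname{Re}\{\omega_i\nu_i^r\}\,x^{r+1}, \tag{9}$$

$$\frac12\frac{\partial^2G}{\partial\tau_i\partial\tau_l}=\operatorname{Re}\{Z_{il}^*\,\Gamma_{il}(x)\}+\rho_{il}(x). \tag{10}$$

*The functions $\Gamma_{il}$ and $\rho_{il}$ depend only on $\mathbf K$ and the first row of $\mathbf Z$.*

*Proof.* See Appendix A.

### B. The First Row

**Lemma 2.** *Let $(\mathbf Z,\mathbf K)$ satisfy Assumptions 1–3, and let $(\mathbf Z',\mathbf K')$ be indistinguishable from it. Then $a'\in\{a,a^*\}$, and for each $i\ge2$,*

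$$\operatorname{Re}\{\kappa_i'b_i'\}=\operatorname{Re}\{\kappa_ib_i\},\qquad \operatorname{Re}\omega_i'=\operatorname{Re}\omega_i\ne0. \tag{11}$$

*If $\nu_i$ is real, then $\nu_i'=\nu_i$. Otherwise $(\omega_i',\nu_i')$ equals $(\omega_i,\nu_i)$ or $(\omega_i^*,\nu_i^*)$.*

*Proof.* See Appendix B.

### C. The Remaining Entries

For each $x$, (10) gives one real projection of the complex number $Z_{il}$. The next lemma shows that the direction of projection must turn as $x$ varies.

**Lemma 3.** *Let Assumptions 1–3 hold and let $i,l\ge2$, possibly equal. If $\zeta\in\mathbb C$ and $\operatorname{Re}\{\zeta\Gamma_{il}(x)\}=0$ for all small real $x$, then $\zeta=0$. Consequently, an indistinguishable model with the same $\mathbf K$ and the same first row of $\mathbf Z$ is the true model.*

*Proof.* Suppose $\zeta\ne0$. Multiply $\zeta\Gamma_{il}$ by the real polynomial $N_iN_i^*N_lN_l^*$ to obtain

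$$H=\zeta D^*\left(A_{il}\frac{N_iN_l^*}{N_i^*}+A_{li}\frac{N_lN_i^*}{N_l^*}\right).$$

The hypothesis gives $H^*=-H$. Hence the zeros and the poles of $H$ are each symmetric about the real axis.

*Case 1: $\nu_i=\nu_l$, or both are real.* Then $H=\zeta D^*(A_{il}N_l+A_{li}N_i)$, which vanishes at $1/a^*$. Since $N_i(1/a)=b_i/a$ and $N_l(1/a)=b_l/a$,

$$H(1/a)=\zeta\left(1-\frac{a^*}{a}\right)\frac{2c_1Z_{1i}Z_{1l}\operatorname{Re}\{c_ic_l^*\}}{a}.$$

This is nonzero by Assumptions 1–3, which contradicts the symmetry of the zeros.

*Case 2: $\nu_i\ne\nu_l$, and one of them, say $\nu_i$, is not real.* None of $D^*$, $N_i$, $N_l^*$ vanishes at $1/\nu_i^*$, because $\nu_i$ differs from $a$, $\nu_i^*$ and $\nu_l$. So $H$ has a pole at $1/\nu_i^*$, and therefore also at $1/\nu_i$. The second pole must be a zero of $N_l^*$, which forces $N_l=N_i^*$.

The polynomials $N_i,N_i^*$ form a basis of the polynomials of degree at most one. Write $D^*=\lambda N_i+\mu N_i^*$, where $\lambda+\mu=1$, and put $y=N_i/N_i^*$. Then

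$$\frac{H}{N_iN_i^*}=\zeta\left(\lambda A_{il}\,y^2+\mu A_{il}\,y+\lambda A_{li}\,y^{-1}+\mu A_{li}\,y^{-2}\right).$$

As $x$ ranges over a real interval, $y$ traces an arc of the unit circle, on which this expression has zero real part. The coefficients of $y^r$ and $y^{-r}$ therefore have equal moduli:

$$|\lambda A_{il}|=|\mu A_{li}|,\qquad |\lambda A_{li}|=|\mu A_{il}|.$$

Multiplying these gives $|\lambda|=|\mu|$. With $\lambda+\mu=1$, this gives $\mu=\lambda^*$. Then $D^*$ has real coefficients, contradicting Assumption 3.

For the last statement, subtract the two instances of (10) and take $\zeta=(Z_{il}'-Z_{il})^*$. ∎

## IV. Separation Conditions

### A. Known Power Factors

**Theorem 1 (Separation from one voltmeter).** *Let $(\mathbf Z,\mathbf K)$ satisfy Assumptions 1–3.*

1. *If the $k_i$ are not all equal, then $(\mathbf Z',\mathbf K)$ is indistinguishable from $(\mathbf Z,\mathbf K)$ if and only if $\mathbf Z'=\mathbf Z$.*
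2. *If the $k_i$ are all equal, then it is indistinguishable if and only if $\mathbf Z'\in\{\mathbf Z,\mathbf Z^\circ\}$. These two matrices are distinct.*

*Proof.* The "if" statements follow from Section II-B, and $\mathbf Z^\circ\ne\mathbf Z$ because $a\ne a^*$.

Let $(\mathbf Z',\mathbf K)$ be indistinguishable from the true model. We have $\kappa_i'=\kappa_i$ and $\operatorname{Re}\omega_i=|b_i|^2\operatorname{Re}\kappa_i$, so (11) gives

$$|b_i'|=|b_i|,\qquad\omega_i'=\omega_i\qquad(i\ge2). \tag{12}$$

We first determine $a$. In part 1, choose $i$ with $k_i\neq k_1$. Then $\kappa_i$ and $\omega_i$ are not real, so Lemma 2 and (12) give $\nu_i'=\nu_i$. Hence $a'-a=b_i'-b_i$. By Lemma 2,

$$\operatorname{Re}\{a'-a\}=\operatorname{Re}\{\kappa_i(a'-a)\}=0,$$

and so $a'=a$. In part 2, replacing $\mathbf Z'$ by its mirror conjugates $a'$, so we may assume $a'=a$.

Next we determine the rest of the first row. Suppose $\nu_i'\neq\nu_i$ for some $i$. By Lemma 2, $\nu_i$ is not real and $\nu_i'=\nu_i^*$. Then

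$$|b_i'|^2-|b_i|^2=|a-\nu_i^*|^2-|a-\nu_i|^2=4\operatorname{Im}a\,\operatorname{Im}\nu_i\ne0,$$

contradicting (12). Thus $b_i'=b_i$ for all $i$, and the first rows agree. Lemma 3 gives $\mathbf Z'=\mathbf Z$. ∎

**Corollary 1 (Completion from one row).** *Let Assumptions 1–3 hold and let $\mathbf K$ be known. The first row of $\mathbf S_\dagger$, on any nonempty open set of admissible injections, determines all voltage magnitudes and all of $\mathbf S_\dagger$ on $\mathcal P$. It determines $\tilde{\mathbf S}$ on $\mathcal P$ if and only if the $k_i$ are not all equal.*

*Proof.* If $\nabla F=\nabla F'$ on an open set, then $F-F'$ is constant on $\mathcal P\cap\mathcal P'$. It vanishes at $\boldsymbol 0$, so Theorem 1 applies. The mirror has the same magnitudes but a different $\tilde{\mathbf S}$ at zero load. ∎

### B. Unknown Power Factors

Many meters do not record reactive power, in which case $\mathbf K$ is also unknown. Consider the condition

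$$\nu_i\in\mathbb R\quad\text{or}\quad M_{1i}\,(a^*-\nu_i)\notin\mathbb R\setminus\{0\},\qquad i=2,\dots,n. \tag{13}$$

Since $a$ and $\nu_i$ depend only on $\mathbf Z$ and $k_1$, this excludes at most one value of each other $k_i$.

**Theorem 2.** *Let $(\mathbf Z,\mathbf K)$ satisfy Assumptions 1–3 and (13). Then every indistinguishable model has $\mathbf M'\in\{\mathbf M,\mathbf M^*\}$. If the $k_i$ are not all equal, the only such models are $(\mathbf Z,\mathbf K)$ and $(\mathbf Z^*,-\mathbf K)$.*

Knowing that the loads are lagging selects one of these two. In that case $\mathbf S^v_q$ is determined although reactive power is never measured or varied independently.

*Proof.* Replacing $(\mathbf Z',\mathbf K')$ by $(\mathbf Z'^*,-\mathbf K')$ conjugates $\mathbf M'$, so we may assume $a'=a$. We claim that $b_i'=b_i$ and $\kappa_i'=\kappa_i$ for each $i\ge2$.

If $\nu_i$ is real, Lemma 2 gives $b_i'=b_i$, and this number is not real. By (11), both $\kappa_i'-\kappa_i$ and $(\kappa_i'-\kappa_i)b_i$ have zero real part. Hence $\kappa_i'=\kappa_i$.

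If $\nu_i$ is not real and $(\omega_i',\nu_i')=(\omega_i,\nu_i)$, the claim is immediate. The remaining possibility is $(\omega_i',\nu_i')=(\omega_i^*,\nu_i^*)$. Then $b_i'=a-\nu_i^*$, which is nonzero because $\omega_i'\ne0$. The identity $\omega_i/b_i=M_{1i}^*$ holds in both models, so the first equation of (11) becomes

$$0=\operatorname{Re}\left\{\frac{\omega_i}{a-\nu_i}-\frac{\omega_i}{a^*-\nu_i}\right\}=\operatorname{Re}\left\{(a^*-a)\frac{M_{1i}^*}{a^*-\nu_i}\right\}.$$

Since $a^*-a$ is imaginary and nonzero, $M_{1i}(a^*-\nu_i)$ is real and nonzero. This contradicts (13) and proves the claim.

It follows that $c_i'=\lambda c_i$ for a single $\lambda\in\mathbb C$ and all $i$. The model $(\lambda\mathbf Z',\mathbf K)$ has the matrix $\mathbf M'$, and $\lambda\mathbf Z'$ has the same first row as $\mathbf Z$. Lemma 3 gives $\lambda\mathbf Z'=\mathbf Z$, so $\mathbf M'=\mathbf M$.

Finally, $\operatorname{Re}c_i'=\operatorname{Re}c_i=1$ gives $\operatorname{Re}\{(\lambda-1)c_i\}=0$ for all $i$. If two of the $k_i$ differ, then $\lambda=1$. ∎

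**Remark 1 (Shunts and multiphase feeders).** Suppose the constant $1$ in (2) is replaced by known no-load phasors $u_i^0\ne0$. This covers shunts and multiphase feeders with wye-connected loads. The ratios $u_i/u_i^0$ satisfy (3) with

$$\hat Z_{il}=\frac{Z_{il}}{u_i^0u_l^0},\qquad \hat c_l=c_l\,\frac{u_l^0}{(u_l^0)^*},$$

and $\hat{\mathbf Z}$ is symmetric. The proof of Theorem 1 applies to these quantities, with "all $k_i$ equal" read as "all $\hat c_i/\hat c_1$ real."

With balanced three-phase no-load voltages and a common power factor, $\hat c_i/\hat c_l=e^{\pm2\pi j/3}$ across phases. Assumption 2 then holds and the mirror disappears. So if the phases are mutually coupled as Assumption 1 requires, and Assumption 3 holds, a voltmeter on one phase determines the impedances of all three.

## V. Algorithm and Data Requirements

### A. Reconstruction

For known $\mathbf K$, the proofs give a direct procedure that starts from the Taylor coefficients of $G$.

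1. Read the two candidates $a,a^*$ from (8).
2. For each $i$, obtain $|b_i|$ and the set $\{\nu_i,\nu_i^*\}$ from the terms $r\le3$ of (9), by Prony's method. For each candidate $a$, the equation $|a-\nu_i|=|b_i|$ selects $\nu_i$. Keep the candidates that reproduce (9).
3. For each pair $i,l\ge2$, match the first seven coefficients in (10). These are real linear equations in $R_{il}$ and $X_{il}$.

The system in step 3 has rank two by Lemma 3, because $|N_i|^4|N_l|^4\operatorname{Re}\{\zeta\Gamma_{il}\}$ is a polynomial of degree at most six. Derivatives of order at most eight therefore suffice for every $n$. Once they are available, the procedure takes $O(n^2)$ operations.

### B. Number of Readings

An *$N$-parameter family* is a finite union of images of injective real analytic maps from open subsets of $\mathbb R^N$ to models. With $\mathbf K$ known, all networks form such a family with $N=n(n+1)$. Radial networks of unknown topology on the given buses have $N=2n$. Unknown power factors add $n$ parameters.

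**Theorem 3.** *Fix a true model and an $N$-parameter family. Let $\boldsymbol p^1,\dots,\boldsymbol p^m$ have a joint density on $\mathcal P^m$.*

1. *If $m\ge N+1$, then almost surely every member of the family that admits these injections and reproduces the readings $F(\boldsymbol p^t)$ is indistinguishable from the true model.*
2. *If $m<N$, then for any injections, almost every member that admits them shares its readings with a continuum of other members.*

*Proof.* It suffices to treat one parametrization $\vartheta$.

For part 1, let $\Theta$ be the set of parameters distinguishable from the true model. It is open, because Taylor coefficients are continuous in $\vartheta$. For $\vartheta\in\Theta$, the function $g(\vartheta,\cdot)=F_\vartheta-F$ is analytic and not identically zero on the connected set $\mathcal P_\vartheta\cap\mathcal P$. Its zero set therefore has measure zero.

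Suppose the parameters in $\Theta$ that survive $t$ readings lie in countably many analytic submanifolds of $\Theta$ of dimension at most $N-t$. This holds for $t=0$. Choose a countable dense subset of each submanifold. For almost every $\boldsymbol p^{t+1}$, the function $g(\cdot,\boldsymbol p^{t+1})$ is nonzero at every chosen point where it is defined. Its domain is open, so it vanishes on no nonempty relatively open set.

On a submanifold of dimension zero, it thus has no zeros. In positive dimension, at each zero some partial derivative in local coordinates, possibly of order zero, vanishes and has nonzero gradient. The zeros therefore lie in countably many analytic hypersurfaces of the submanifold.

By induction, no parameter in $\Theta$ survives $N+1$ readings. The exceptional set of injections is the projection of a $\sigma$-compact set, so it is measurable. By Fubini's theorem it has measure zero.

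For part 2, the readings define an analytic map from an open subset of $\mathbb R^N$ to $\mathbb R^m$. Its rank is locally constant outside a set of measure zero. Where the rank is locally constant, its fibers have dimension at least $N-m\ge1$. ∎

For comparison, the least-squares estimate in [1] takes $2n+1$ snapshots of all $n$ magnitudes, and needs independent reactive variation to be unique. On a radial feeder satisfying part 1 of Theorem 1, the same number of exact snapshots of one magnitude determines $\tilde{\mathbf S}$ without that variation.

### C. Conditioning

Define $\chi_{il}\triangleq\operatorname{Im}\{\Gamma_{il}(0)^*\,\partial_x\Gamma_{il}(0)\}$. From (7),

$$\gamma_{il}(0)=A_{il},\qquad\partial_x\gamma_{il}(0)=A_{il}\,(2\operatorname{Re}a-2b_i^*-b_l).$$

In particular, $\chi_{ii}=4|A_{ii}|^2\operatorname{Im}b_i$. On a feeder with common line angle $\psi$ and common load angle $\phi$,

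$$\chi_{il}=2|c_1|^2\left(|b_i|^3+|b_l|^3\right)\sin(\psi-\phi).$$

Each $\chi_{il}$ is rational in the real parameters. Hence, on every feeder topology, all $\chi_{il}$ are nonzero for almost all impedances and power factors. The same example shows that generically no entry of $\mathbf M$ is real.

For known $\mathbf K$ and a set $\mathcal V$ of buses with voltmeters, put

$$d_\epsilon(\mathbf Z')\triangleq\max_{i\in\mathcal V}\ \max_{\boldsymbol p\in[-\epsilon,0]^n}|v_i'(\boldsymbol p)-v_i(\boldsymbol p)|.$$

**Theorem 4.** *Let Assumptions 1–3 hold, and consider either case:*

- *$\mathcal V=\{1\}$, all $\chi_{il}\ne0$, and $r=3$;*
- *$\mathcal V=\{1,\dots,n\}$, no entry of $\mathbf M$ is real, and $r=2$.*

*There are $C,\epsilon_0>0$, depending on the model, such that*

$$d_\epsilon(\mathbf Z')\ge C^{-1}\epsilon^r\,\|\mathbf Z'-\mathbf Z\|$$

*whenever $\epsilon\le\epsilon_0$ and $\|\mathbf Z'-\mathbf Z\|\le\epsilon_0$. The exponent is sharp: in the same range, $d_\epsilon(\mathbf Z')\le C\epsilon^r\|\mathbf Z'-\mathbf Z\|$ along some line through $\mathbf Z$.*

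*Proof.* We first show that the map from $\mathbf Z$ to the degree-$r$ Taylor polynomials of the metered magnitudes has injective derivative. By Lemma 1 we may work with $G$. Let $\dot{\mathbf Z}$ lie in the kernel of the derivative.

Take $r=3$. Equation (8) gives $\operatorname{Re}\dot a=\operatorname{Re}\{a^*\dot a\}=0$, so $\dot a=0$. The first three coefficients of (9) then give

$$\operatorname{Re}\{\kappa_i\dot b_i\}=\operatorname{Re}\{b_i^*\dot b_i\}=\operatorname{Re}\{\kappa_i^*\dot b_i\}=0.$$

Adding the first and third gives $\operatorname{Re}\dot b_i=0$. Since $\chi_{ii}\neq0$, the number $b_i$ is not real, so $\dot b_i=0$. The first two coefficients of (10), together with $\chi_{il}\ne0$, now give $\dot Z_{il}=0$.

Take $r=2$. Applying (8) and (9) at each bus gives $\operatorname{Re}\dot M_{il}=\operatorname{Re}\{M_{il}^*\dot M_{il}\}=0$ for all $i,l$. Hence $\dot{\mathbf M}=\mathbf 0$.

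Write $\delta=\|\mathbf Z'-\mathbf Z\|$. For small $\delta$, some Taylor coefficient of degree at most $r$ of some $v_i'-v_i$, with $i\in\mathcal V$, has modulus at least a constant times $\delta$. Rescale the cube to $[-1,0]^n$ and use the equivalence of norms on polynomials of degree at most $r$. This shows that the modulus of the Taylor polynomial reaches a constant times $\epsilon^r\delta$. By joint analyticity the remainder is $O(\epsilon^{r+1}\delta)$, which proves the lower bound.

For sharpness, it suffices to find a line along which all coefficients of degree below $r$ are constant. For $r=2$, use (4). For $r=3$, use

$$\mathbf Z'=\mathbf Z+jt\,Z_{1i}\,\boldsymbol e_i\boldsymbol e_i^T,\qquad i\ge2. \tag{14}$$

This preserves the first row. It also preserves (10) at $x=0$, because $\Gamma_{ii}(0)=2|c_i|^2Z_{1i}$. ∎

**Remark 2.** Suppose $m$ readings from one voltmeter, at loads of size at most $\epsilon$, carry independent Gaussian errors of variance $\sigma^2$. The Kullback–Leibler divergence between the two models in (14) is $O(mt^2\epsilon^6/\sigma^2)$. Distinguishing them reliably therefore needs at least on the order of $\sigma^2t^{-2}\epsilon^{-6}$ readings. If $i$ is a leaf, (14) changes only the line that feeds it, so knowing the topology does not remove this cost.

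## VI. Case Studies

All three examples are exact calculations.

### A. A Line Beyond the Voltmeter

Connect the slack bus to bus 1 by $z_1=R_1+jX_1$, and bus 1 to bus 2 by $z_2=R_2+jX_2$. In the linearized model, $v_1$ does not depend on $z_2$. Lemma 1 gives the following coefficients of $G$.

| Monomial | Coefficient |
|---|---|
| $\tau_1$ | $-2(R_1+k_1X_1)$ |
| $\tau_2$ | $-2(R_1+k_2X_1)$ |
| $\tau_2^2$ | $(1+k_2^2)(R_1^2+X_1^2+2R_1R_2+2X_1X_2)$ |
| $\tau_1\tau_2^2$ | $-2(1+k_2^2)(R_1^2+X_1^2)(R_2+k_1X_2)$ |

The first two rows determine $z_1$ when $k_1\ne k_2$. The last two then determine $z_2$ exactly when $X_1\ne k_1R_1$, which is Assumption 3.

### B. A Physical Mirror

If every $k_i=1$, then $\mathbf Z^\circ=j\mathbf Z^*=\mathbf X+j\mathbf R$. The mirror exchanges the resistance and reactance of every line, so it is again a resistive-inductive network. By (2), its magnitudes at $(\boldsymbol p,\boldsymbol q)$ equal those of the original at $(\boldsymbol q,\boldsymbol p)$. On $\boldsymbol q=\boldsymbol p$, the two networks give the same magnitudes at every bus, while $\mathbf S^v_p$ and $\mathbf S^v_q$ are exchanged.

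### C. Condition (13) Cannot Be Omitted

In any unit of impedance, take

$$\mathbf Z=\begin{bmatrix}20+10j&5\\5&6+8j\end{bmatrix},\quad \mathbf K=\begin{bmatrix}1&0\\0&3\end{bmatrix},\quad \mathbf M=\begin{bmatrix}30-10j&5-15j\\5-5j&30-10j\end{bmatrix}.$$

This is a triangle of resistive-inductive lines. With the slack bus labeled $0$,

$$z_{01}=\frac{355+20j}{13},\qquad z_{02}=\frac{97+126j}{13},\qquad z_{12}=3+44j.$$

Assumptions 1–3 hold. Condition (13) fails, since $\nu_2=25-5j$ and $M_{12}(a^*-\nu_2)=250$.

Put $y_i=p_i/v_i^2$ and $\Delta=\det(\mathbf I-\mathbf M\operatorname{diag}(\boldsymbol y))$. Solving (3) gives

$$u_1=\frac{1-(25+5j)y_2}{\Delta},\qquad u_2=\frac{1-(25-5j)y_1}{\Delta}.$$

Now exchange the diagonal entries of $\mathbf Z$, and also those of $\mathbf K$. This replaces $\mathbf M$ by $\mathbf M^T$, which preserves $\Delta$ and conjugates both numerators. The two models are physical and have different lagging power factors, yet their active powers and magnitudes agree at both buses.

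## VII. Limitations and Future Work

The theorems assume exact active power readings at every injecting bus, exactly constant power factors, and a constant slack voltage. They establish what the data determine. We have not built or simulated an estimator for noisy data, and Remark 2 shows that one voltmeter on a lightly loaded feeder needs very accurate or very numerous readings.

We do not know whether Assumptions 2 and 3 are necessary, or whether Assumption 1 can be weakened to connectivity. The dependence of the constant in Theorem 4 on $n$ is also open.

## VIII. Conclusion

Fixed power factors make $\mathbf S^v_p$ and $\mathbf S^v_q$ inseparable in the linearized model. Under exact AC power flow and Assumptions 1–3, one row of $\mathbf S_\dagger$ determines both, with no seed entries or rank assumption, unless all power factors agree. Equal power factors are the most favorable case for the invertibility condition of [1], and they are the one case here in which a second network explains the same data.

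## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

The map $\boldsymbol p\mapsto\boldsymbol p/F(\boldsymbol p)^2$ is analytic, and its derivative at $\boldsymbol 0$ is the identity. So $G$ is well defined near $\boldsymbol 0$, and

$$G\big(\boldsymbol p/F(\boldsymbol p)^2\big)=F(\boldsymbol p)^{-2},\qquad F\big(\boldsymbol\tau/G(\boldsymbol\tau)\big)=G(\boldsymbol\tau)^{-1/2}.$$

Since $F(\boldsymbol 0)=G(\boldsymbol 0)=1$, comparing coefficients degree by degree proves the first two claims.

Put $\eta=1/u_1$ and $w_i=u_i/u_1$, so that $G=|\eta|^2$. Dividing (3) by $u_1$ gives $w_i=\eta+\sum_lM_{il}\tau_l/w_l^*$. Since $w_1=1$,

$$\eta=D-\sum_{i\ge2}\frac{M_{1i}\tau_i}{w_i^*},\qquad w_i=N_i+\sum_{l\ge2}\frac{(Z_{il}-Z_{1l})c_l\tau_l}{w_l^*}.$$

Substituting the second equation into the first gives, through second order in $\tau_2,\dots,\tau_n$,

$$\eta=D-\sum_{i\ge2}\frac{M_{1i}}{N_i^*}\tau_i+\sum_{i,l\ge2}\frac{A_{il}(Z_{il}-Z_{1l})^*}{(N_i^*)^2N_l}\tau_i\tau_l+\cdots.$$

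The constant term of $|\eta|^2$ is (8). The linear terms give

$$-\frac12\frac{\partial G}{\partial\tau_i}=\operatorname{Re}\left\{\frac{\kappa_ib_iD^*}{N_i^*}\right\}=\operatorname{Re}\{\kappa_ib_i\}-x\operatorname{Re}\left\{\frac{\omega_i}{N_i}\right\},$$

where we used $D=N_i-b_ix$. This is (9). The quadratic terms, with $Z_{il}=Z_{li}$, give (10) with

$$\rho_{il}=\operatorname{Re}\left\{\frac{M_{1i}M_{1l}^*}{N_i^*N_l}-Z_{1l}^*\gamma_{il}-Z_{1i}^*\gamma_{li}\right\}.\qquad∎$$

### B. Proof of Lemma 2

By Lemma 1, $G'=G$. Equation (8) fixes $\operatorname{Re}a$ and $|a|$, so $a'\in\{a,a^*\}$. The first two coefficients of (9) give (11), where $\operatorname{Re}\omega_i=|Z_{1i}|^2\operatorname{Re}\{c_ic_1^*\}\ne0$.

Let $\delta_\nu$ be the unit point mass at $\nu$. By (9), the complex measure $\omega_i\delta_{\nu_i}+\omega_i^*\delta_{\nu_i^*}$ and its primed counterpart have equal moments of orders $0$ through $3$. Their difference has at most four atoms, so it vanishes by the invertibility of Vandermonde matrices.

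If $\nu_i$ is real, the measure is a single real atom of nonzero mass, which forces $\nu_i'=\nu_i$. Otherwise it has two distinct atoms of nonzero mass, and matching them gives the two stated alternatives. ∎
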